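# Learning Second-Best Mechanisms When Running the Market Is Costly

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a matching market with $d$ agents, at most $r$ simultaneous trades, and independent types in $[0,1]$. If the platform costs nothing to run, the second-best gains from trade can be learned from $\widetilde\Theta(dr/\varepsilon^2)$ samples per agent. We determine the sample complexity when the platform must also recover an operating cost of at most $K$:
$$\widetilde\Theta\Big(\frac{d}{\varepsilon^2}\big(r+K^2+K\min\{r,\sqrt d\}\big)\Big).$$
Cost recovery can thus multiply the required data by $r$, even for a flat opening cost on a star forest. The increase comes from exact budget balance: for every $K$, the optimal profit, and the second best with a subsidy of $\varepsilon$, remain learnable from $\widetilde O(dr/\varepsilon^2)$ samples.

The upper bound learns the Lagrangian frontier with relative error. It extends to all single-parameter environments with public costs, where the tight bound is $\widetilde\Theta(dn^2/\varepsilon^2)$ if at most $n$ agents can be served. The lower bound uses markets in which the operating cost absorbs almost all virtual surplus.

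## 1 Introduction

A matching market has $d$ buyers and sellers, a bipartite graph of possible trades, and a downward-closed family $\mathcal F$ of matchings of size at most $r$. Values and costs are private and follow a product distribution $D$. Incentive compatibility, individual rationality and budget balance generally rule out efficient trade (Myerson & Satterthwaite, 1983). The *second best* $\mathrm{SB}(D)$ is the largest expected gains from trade (GFT) of a mechanism that is Bayesian incentive compatible (BIC), interim individually rational (IR), and ex-ante weakly budget balanced (WBB).

Anonymous (2026) shows that $\widetilde\Theta(dr/\varepsilon^2)$ samples from each marginal are necessary and sufficient to learn the second best within $\varepsilon$. This is also the sample complexity of revenue maximization in downward-closed auctions of rank $r$ (Guo et al., 2019; Chen et al., 2023), so the budget constraint appears to be statistically free. The reason is that the platform can always collect an inverse-logarithmic fraction of $\mathrm{SB}(D)$ as revenue. A deficit caused by estimation error is therefore cheap to repair.

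In that model, the platform's only expense is paying sellers. A platform may also have to open a venue, dispatch a shared vehicle, or set up a production run. Let a matching $N$ incur a public *operating cost* $C(N)\in[0,K]$, where $C(\emptyset)=0$ and $C$ is nondecreasing under inclusion. We measure GFT and revenue net of this cost. A market can now create large gains while barely being able to pay for itself. This raises the question we study: *How many samples does a platform need to learn the second best when it must cover its own costs?*

| Setting | Target | Samples per marginal |
|---|---|---|
| Regular bilateral trade (Shi et al., 2026) | Second best | $\widetilde\Theta(1/\varepsilon^2)$ |
| Matching, no operating cost (Anonymous, 2026) | Second best | $\widetilde\Theta(dr/\varepsilon^2)$ |
| Matching, cost at most $K$ (Theorem 1.1) | Second best | $\widetilde\Theta\big(d(r+K^2+K\min\{r,\sqrt d\})/\varepsilon^2\big)$ |
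| Matching, cost at most $K$ (Theorem 4.5) | Profit, or second best with subsidy $\varepsilon$ | $\widetilde O(dr/\varepsilon^2)$ |
| Arbitrary feasible sets and costs (Theorem 1.2) | Second best | $\widetilde\Theta(dn^2/\varepsilon^2)$ |

Table 1: Additive-error sample complexity for types in $[0,1]$.

### 1.1 Our Contributions

We answer the question up to logarithmic factors in all parameters. No matching gains more than $r$, so we take $K\le r$ throughout.

**Theorem 1.1.** *There is a universal $c_0>0$ with the following property. Let $d\ge2r\ge2$, $0\le K\le r$, and $0<\varepsilon\le c_0\max\{1,K\}$. Over matching markets with at most $d$ agents, at most $r$ trades and operating cost at most $K$, the worst-case number of samples per marginal needed to learn the second best is*
$$\widetilde\Theta\Big(\frac{d}{\varepsilon^2}\big(r+K^2+K\min\{r,\sqrt d\}\big)\Big).$$

If $d=\Theta(r)$, costs up to $\sqrt r$ are statistically free, and the requirement grows quadratically beyond that point. If $d\ge r^2$, the requirement is $\widetilde\Theta((1+K)dr/\varepsilon^2)$. The $dr$ term of the lower bound is due to Anonymous (2026). We prove the other two terms and the whole upper bound.

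The same learner handles public projects, excludable public goods, and trades with many parties.

**Theorem 1.2.** *Let $2\le n\le d$ and $0<\varepsilon\le c_0n/3$. Over single-parameter environments with $d$ agents, arbitrary public costs, and at most $n$ agents served, the worst-case sample complexity of learning the second best is $\widetilde\Theta(dn^2/\varepsilon^2)$.*

The upper bounds allow arbitrary Borel marginals and depend logarithmically on the failure probability. The proofs use three ideas.

**Relative error on the frontier.** With operating costs, one unit of revenue can be worth about $\min\{r,\sqrt d\}$ units of GFT, which magnifies additive estimation errors. When this exchange rate is large, however, the optimal virtual surplus is small. We show that estimation error shrinks with that surplus. Integration by parts turns the sum of all agents' errors into one correlation between the surplus and a sum of independent centered variables.

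**Validating utility.** Budget balance may require knowing revenue far more accurately than $\varepsilon$. We recover it from the learned Lagrangian value and an estimate of the agents' total utility. That utility is needed only to accuracy $\varepsilon$.

**The lower bound.** We construct a market whose virtual surplus is concentrated and set the opening cost just below its typical value. Information rents stay large while revenue becomes scarce. Small pricing mistakes on rare buyers then cause large losses in GFT.

### 1.2 Related Work

**Gains from trade and cost recovery.** With known distributions, Brustle et al. (2017) approximate the second best in two-sided markets, and Bei et al. (2026) show that it is at least half of the first best in matching markets. Güth & Hellwig (1986), Mailath & Postlewaite (1990) and Norman (2004) study second-best provision of costly public goods. Kleinberg & Yuan (2013) prove a tight $\sqrt d$ gap between welfare and revenue under general feasibility constraints and distributional assumptions. The $\sqrt d$ in our bounds reflects the same difficulty of extracting revenue.

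**Learning and sample complexity.** Following Cole & Roughgarden (2014) and Gonczarowski & Nisan (2017), Guo et al. (2019) obtained tight bounds for revenue using a dominated empirical distribution, which we also use. Chen et al. (2023) extend that method beyond matroids. They obtain $\widetilde O(dn^2/\varepsilon^2)$ for revenue in general environments, where no budget constraint is present. Shi et al. (2026) learn the second best in bilateral trade.

The closest work is Anonymous (2026). We adopt its plan of learning a frontier and then mixing, its split of the error into contraction and deployment, and its use of stars with rare buyers. Both its aggregation of local errors and its revenue bound rely on the absence of shared costs. Lemmas 3.2 and 4.1 replace them. The proof of Lemma 3.2 adapts the idea behind the level-one inequality for Boolean functions (Talagrand, 1996).

## 2 Preliminaries

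### 2.1 Model and Benchmark

An *environment* consists of $d$ agents, a family $\mathcal X\ni\emptyset$ of sets of at most $n\le d$ agents, and a public cost $c:\mathcal X\to[0,\infty)$ with $c(\emptyset)=0$. The family need not be downward closed. Agent $a$ has an independent type $Y_a\sim F_a$ on $[0,1]$, and $D=\bigotimes_aF_a$. A mechanism $M$ selects $X\in\mathcal X$ and payments $\pi_a$. Agent $a$ receives utility $Y_a\mathbf 1\{a\in X\}-\pi_a$. Define
$$\mathrm{GFT}_D(M)=\mathbb E\Big[\sum_{a\in X}Y_a-c(X)\Big],\qquad \mathrm{Rev}_D(M)=\mathbb E\Big[\sum_a\pi_a-c(X)\Big].$$
Their difference $U_D(M)=\mathrm{GFT}_D(M)-\mathrm{Rev}_D(M)$ is the agents' total expected utility.

A matching market is an environment with $n=2r$. A buyer's type is its value. A seller's type is one minus its cost, and its payment is its trade indicator minus the transfer it receives. The set $X$ consists of the matched agents, and $c(X)$ is the least value of $|N|+C(N)$ over feasible matchings $N$ covering exactly $X$.

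The benchmark $\mathrm{SB}(D)$ is the supremum of $\mathrm{GFT}_D(M)$ over BIC, interim-IR mechanisms with $\mathrm{Rev}_D(M)\ge0$. A learner receives $m$ independent samples from each marginal. It must always output a universally dominant-strategy incentive-compatible (DSIC), ex-post-IR mechanism $\widehat M$. It *succeeds* if
$$\mathrm{Rev}_D(\widehat M)\ge0\qquad\text{and}\qquad \mathrm{GFT}_D(\widehat M)\ge\mathrm{SB}(D)-\varepsilon .$$
We require success with probability $1-\gamma$, and take $\gamma=1/3$ in lower bounds.

The assumption $c(\emptyset)=0$ is necessary. Suppose a cost of $1/4$ is due even without trade, and one buyer with values in $\{0,\frac12,1\}$ faces a seller of cost zero. Let $(\Pr[Y\ge\frac12],\Pr[Y=1])$ be either $(\frac12,\frac14-\delta)$ or $(\frac12-\delta,\frac14)$. Only price $\frac12$ breaks even in the first case, and only price $1$ in the second. No finite sample size works for all $\delta>0$.

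### 2.2 Known-Distribution Frontier

For $\beta\in[0,1]$, let
$$L_\beta(M;D):=\beta\,\mathrm{GFT}_D(M)+(1-\beta)\,\mathrm{Rev}_D(M)=\mathrm{Rev}_D(M)+\beta U_D(M).$$
This is the Lagrangian with budget multiplier $\lambda=1/\beta-1$, divided by $1+\lambda$.

**Scores.** Offering a price $p\in[0,1]\cup\{\infty\}$ at opportunity cost $\theta$ contributes
$$g_{p,\theta}(y):=\big(p+\beta(y-p)-\theta\big)\mathbf 1\{y\ge p\},\qquad g_{\infty,\theta}:=0.$$
For $p\ge\theta$ and $\theta\le1$, this function is nondecreasing with values in $[0,1-\theta]$. Put $H_F(\theta):=\sup_p\mathbb E_F\,g_{p,\theta}(Y)$. The function $H_F$ is convex, nonincreasing and $1$-Lipschitz, with $H_F(1)=0$ and $H_F(-n)\ge n$. Hence there is a random *score* $S\in[-n,1]$, with tail $Q(z)=\Pr[S>z]$, such that
$$H_F(\theta)=\mathbb E(S-\theta)_+=\int_\theta^1Q(z)\,dz\quad(-n\le\theta\le1),\qquad \mathbb ES\ge0. \tag{2.1}$$

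For a score vector $s\in[-n,1]^d$, define the virtual surplus
$$V(s):=\max_{X\in\mathcal X}\Big(\sum_{a\in X}s_a-c(X)\Big)\in[0,n]. \tag{2.2}$$
Let $V_{-a}$ be the maximum over sets omitting $a$, and let $s_a+V_{+a}$ be the maximum over sets containing $a$. The threshold $\theta_a:=\min\{1,V_{-a}-V_{+a}\}$ depends only on $s_{-a}$, lies in $(-n,1]$, and satisfies
$$V(s)=V_{-a}+(s_a-\theta_a)_+ . \tag{2.3}$$
Finally, let $W_\beta(D):=\mathbb EV(S)$, where the $S_a$ are independent scores of the laws $F_a$.

**Lemma 2.1** (cf. Myerson, 1981)**.**

*(a) Every BIC, interim-IR mechanism has $L_\beta(M;D)\le W_\beta(D)$. In particular, $\beta\,\mathrm{SB}(D)\le W_\beta(D)$.*

*(b) Suppose each $F_a$ has finite support containing $0$. There are nondecreasing maps $s_a$ on $[0,1]$ with $s_a(Y_a)\sim S_a$ and the following property. Let $M_{D,\beta}$ select the first maximizer in (2.2), in a fixed order, at the scores $s_a(y_a)$. Given $y_{-a}$, it serves $a$ exactly when $y_a\ge p_a$, where $p_a\ge\theta_a$ attains $H_{F_a}(\theta_a)$. Charging served agents $p_a$ makes it DSIC and ex-post IR, with $L_\beta(M_{D,\beta};D)=W_\beta(D)$.*

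The proof is in Appendix A.

## 3 Learning the Frontier with Relative Error

At a given $\beta$, an error of $\beta\varepsilon$ in the Lagrangian corresponds to an error of $\varepsilon$ in GFT. Since $\beta$ may be polynomially small, we need an error bound that decreases with $W_\beta$. Proofs for this section are in Appendix B.

Let $\widehat T_a(t)$ be the fraction of $m_{\rm tr}$ training samples of agent $a$ that are at least $t$. For a sufficiently large universal constant $C_{\rm sh}$, set
$$b_x(q):=\sqrt{xq(1-q)+x^2},\qquad \kappa_0:=\frac{C_{\rm sh}\ln(4dm_{\rm tr}/\gamma)}{m_{\rm tr}},\qquad \kappa:=16\kappa_0,\qquad b:=b_\kappa .$$
Define $\widetilde F_a$ by $\widetilde F_a([t,1])=[\widehat T_a(t)-2b_{\kappa_0}(\widehat T_a(t))]_+$ for $t>0$, with the remaining mass at $0$. Write
$$\widetilde D:=\bigotimes_a\widetilde F_a,\qquad M_\beta:=M_{\widetilde D,\beta},\qquad \widetilde W_\beta:=W_\beta(\widetilde D).$$

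**Lemma 3.1** (cf. Guo et al., 2019)**.** *With probability at least $1-\gamma/2$, for every agent $a$ and every interval $I=[t,1]$ or $I=(t,1]$,*
$$F_a(I)-b(F_a(I))\le\widetilde F_a(I)\le F_a(I). \tag{3.1}$$

**Total exposure.** Call a random vector $S\in[-n,1]^d$ *admissible* if its coordinates are independent and have means at least $-2$. Let $Q_a$ be the tail of $S_a$. For a function $u$ of $q\in[0,1]$, define
$$\mathcal E_S(u):=\sum_a\mathbb E\int_{\theta_a}^1u(Q_a(z))\,dz .$$
By (2.3), this is the first-order change in $\mathbb EV(S)$ when each tail probability $q$ moves by $u(q)$.

**Lemma 3.2.** *Let $S$ be admissible and $W=\mathbb EV(S)$.*

*(a) We have $\mathcal E_S(1-q)\le3d$ and $\mathcal E_S(q)\le nW$. In a matching market, $\mathcal E_S(q)\le2(W+K)$.*

*(b) If $u$ is $B$-Lipschitz and $u(0)=u(1)=0$, then for every $t\ge0$,*
$$\mathcal E_S(u)\le B\Big(tW+n\exp\big(d\|u'\|_2^2/B^2-t\big)\Big).$$

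Part (b) uses no structure of the feasible sets or costs. We apply the lemma to the sampling error $b$. Call $(\sigma,\tau)$, with $0<\sigma\le1/4$ and $\tau>0$, an *error pair* if one of the following holds:

- **(G)** $\tau\le\sigma$ and $d\kappa\le\sigma\tau/(16\ln^2(3d/\tau))$.
- **(M)** The environment is a matching market, $\kappa\le\sigma/4$, and $\tau\ge\sigma K+6d\kappa/\sigma$.

Neither condition involves $D$, so the learner knows all error pairs.

**Lemma 3.3.** *Every error pair and every admissible $S$ satisfy $\mathcal E_S(b)\le\sigma\,\mathbb EV(S)+\tau$.*

This one estimate controls both the loss from running $M_\beta$ under $D$ (deployment) and the loss from shading the distribution (contraction).

**Lemma 3.4.** *Assume (3.1). For every $\beta\in[0,1]$ and every error pair,*
$$L_\beta(M_\beta;D)\ge(1-\sigma)\widetilde W_\beta-\tau. \tag{3.2}$$
*If also $\kappa(n+1)\le1$, then*
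$$\widetilde W_\beta\ge(1-2\sigma)W_\beta(D)-2\tau. \tag{3.3}$$

## 4 From the Learned Frontier to Cost Recovery

We first bound how small the relevant $\beta$ can be, by comparing information rents with virtual surplus. Proofs for this section are in Appendix C. Set
$$\ell:=30\ln(2d+1/\varepsilon),\qquad \rho:=\min\{n,\sqrt d\},\qquad \Lambda_{\max}:=4\ell^2\rho .$$

**Lemma 4.1.** *For $\beta\le1/2$,*
$$U_{\widetilde D}(M_\beta)\le2\ell^2\rho\,\widetilde W_\beta+\varepsilon/16 .$$
*In a matching market, also $U_{\widetilde D}(M_\beta)\le4\ell(\widetilde W_\beta+K)+\varepsilon/16$.*

The learner uses the identity $\mathrm{Rev}=L_\beta-\beta U$. Inequality (3.2) bounds the first term from below. Estimating $U$ within $\varepsilon$ determines the second within $\beta\varepsilon$, which is the accuracy we need.

> **Algorithm 1: Cost-Recovering Learner**
>
> 1. Construct $\widetilde D$. If there is no error pair, return the no-trade mechanism.
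> 2. Let $\mathcal B$ be the multiples of $1/\lceil40n\Lambda_{\max}/\varepsilon\rceil$ in $[0,1]$.
> 3. Draw $\lceil32n^2\varepsilon^{-2}\ln(4|\mathcal B|/\gamma)\rceil$ fresh profiles. For $\beta\in\mathcal B$, let $\widehat U_\beta$ be the average total utility under $M_\beta$ on these profiles.
> 4. Let $\underline L_\beta$ be the supremum of $(1-\sigma)\widetilde W_\beta-\tau$ over error pairs. Label $M_\beta$ with
> $$R_\beta:=\underline L_\beta-\beta(\widehat U_\beta+\varepsilon/8),\qquad G_\beta:=R_\beta+\widehat U_\beta-\varepsilon/8 .$$
> Label the no-trade mechanism with $R=G=0$.
> 5. Among pre-report mixtures of these mechanisms with average $R\ge0$, return one with the largest average $G$.

**Algorithm analysis.** The output is always universally DSIC and ex-post IR. Realized total utility lies in $[0,n]$. By Lemma 3.1 and Hoeffding's inequality, with probability at least $1-\gamma$ we have both (3.1) and $|\widehat U_\beta-U_D(M_\beta)|\le\varepsilon/8$ for all $\beta\in\mathcal B$. Call this the *good event*.

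**Lemma 4.2.** *On the good event, Algorithm 1 succeeds if $\mathrm{SB}(D)\le\varepsilon$. It also succeeds if $\kappa(n+1)\le1$ and some $\Lambda\in[1,\Lambda_{\max}]$ satisfies:*

1. *$U_{\widetilde D}(M_\beta)\le\frac\Lambda2\widetilde W_\beta+\frac18\mathrm{SB}(D)$ at $\beta=1/(2\Lambda)$;*
2. *some error pair has $\sigma\le\varepsilon/(12\,\mathrm{SB}(D))$ and $\tau\le\varepsilon/(40\Lambda)$.*

Condition (G) gives a guarantee that adapts to the unknown value of the second best.

**Theorem 4.3** (General upper bound)**.** *In every environment, Algorithm 1 succeeds with probability at least $1-\gamma$ once the number of samples per marginal reaches*
$$\widetilde O\left(\frac{d\,\mathrm{SB}(D)\big(\mathrm{SB}(D)+\min\{n,\sqrt d\}\big)+n^2}{\varepsilon^2}\right).$$

In a matching market, either $\mathrm{SB}(D)=\widetilde O(K)$, or the operating cost is small relative to the gains and revenue is easy to raise. Condition (M) handles the second case.

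**Theorem 4.4** (Matching upper bound)**.** *In a matching market with $\varepsilon\le\max\{1,K\}$, Algorithm 1 succeeds with probability at least $1-\gamma$ from $\widetilde O\big(d(r+K^2+K\min\{r,\sqrt d\})/\varepsilon^2\big)$ samples per marginal.*

A small subsidy removes the dependence on $K$.

**Theorem 4.5** (Profit and subsidy)**.** *In a matching market with $\varepsilon\le1$, a sample of size $\widetilde O(dr/\varepsilon^2)$ per marginal gives the following with probability at least $1-\gamma$. The net revenue of $M_0$ is within $\varepsilon$ of optimal. Moreover, Algorithm 1 with the constraint $R\ge-\varepsilon$ returns a mechanism with $\mathrm{Rev}_D\ge-\varepsilon$ and $\mathrm{GFT}_D\ge\mathrm{SB}(D)-\varepsilon$.*

## 5 The Lower Bound

The hard market has two groups of buyers. *Small* buyers make revenue valuable, and *rare* buyers make it hard to learn. All sellers have cost zero, and every nonempty matching has the same operating cost $f$. Proofs for this section are in Appendix D.

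**Concentrating the surplus.** We want the best feasible set of small buyers to contain a predictable number of high types together with many low types. A random family achieves this, as in the random energy model (Derrida, 1981).

**Lemma 5.1.** *There is a universal $C_1\ge1$ with the following property. Let $k\ge20$, and let $\nu$ be either $k$ or an even integer in $[8k,k^2]$. There are a nonempty family $\mathcal I$ of $k$-subsets of $[\nu]$ and a number $z\in[k/2,4k/5]$ such that, for a uniformly random $T\subseteq[\nu]$,*
$$Z:=\max_{I\in\mathcal I}|I\cap T|\qquad\text{satisfies}\qquad\mathbb E|Z-z|\le C_1k/\sqrt\nu .$$

**Market construction.** Let $r$ be sufficiently large, $d\ge2r$, $0<K\le r$, and $\varepsilon\le c_0K$. Put $k=\lfloor r/32\rfloor$, and take any $\nu\le d/4$ allowed by Lemma 5.1. With $C_2=C_1+1$ and $c_1=1/(800C_2)$, define
$$K_0=\frac K{64},\qquad \eta=\frac{K_0}k,\qquad w=\frac{K_0}{\sqrt\nu},\qquad \beta=\frac{400C_2}{\sqrt\nu},\qquad v_L=\frac{1-\beta}{2-\beta},$$
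$$\mu=c_1(w+w^2),\qquad t=\Big\lfloor\frac d{6k}\Big\rfloor,\qquad p=\frac\mu{2kt},\qquad \delta=\frac{288\beta\varepsilon}\mu .$$
Here $w$ is the scale of the virtual surplus that will remain after paying $f$.

There are $\nu$ small buyers, each adjacent to its own seller. Each has value $\eta$ or $\eta v_L$ with equal probability. The small buyers who trade must lie within one member of $\mathcal I$. Let $T$ be the set of small buyers with the high value, and define $Z$ as in Lemma 5.1.

There are also $k$ stars, each with one seller and $t$ pairs of rare buyers. A vector $\zeta\in\{\pm1\}^{kt}$ gives sign $\zeta_j$ to the first buyer of pair $j$ and sign $-\zeta_j$ to the second. A rare buyer with sign $s$ has
$$\Pr[Y=1]=p(1-s\delta),\qquad \Pr[Y=v_L]=p,$$
and has value zero otherwise. Call the resulting distribution $D_\zeta$.

Let $J$ count the stars containing a buyer of value $1$, and let $J'$ be the same count with one fixed star omitted. Because signs are paired, their laws do not depend on $\zeta$. The opening cost is
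$$f:=\eta z+\mathbb EJ'-2C_2w .$$

Let $A_j$ be the event that the first buyer of pair $j$ has value $v_L$, all other buyers in its star have value zero, and $\eta Z+J>f$. On $A_j$, that buyer should trade exactly when $\zeta_j=1$. Let $e_j(M,\zeta)$ be the probability that $M$ decides otherwise, conditional on $A_j$.

**Lemma 5.2.** *This market has at most $d$ agents, at most $r$ trades, and $0<f\le K$. Every BIC, interim-IR, WBB mechanism under $D_\zeta$ satisfies*
$$\mathrm{SB}(D_\zeta)-\mathrm{GFT}_{D_\zeta}(M)\ge\frac{12\varepsilon}{kt}\sum_je_j(M,\zeta).$$

A successful learner must therefore identify most signs, which takes $\Omega(1/(p\delta^2))$ samples.

**Theorem 5.3** (Lower bound)**.** *There are universal $r_0,c_0>0$ such that, for $r\ge r_0$, $d\ge2r$, $0<K\le r$ and $0<\varepsilon\le c_0K$, learning the second best with a flat opening cost of at most $K$ requires*
$$m=\Omega\big(dK(K+\min\{r,\sqrt d\})/\varepsilon^2\big).$$
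*The bound $\Omega(dK^2/\varepsilon^2)$ holds even on a star forest in which every matching is feasible.*

**Proof of Theorems 1.1 and 1.2.** Anonymous (2026, Theorems 1.1 and 5.2) proves that $\Omega(dr/\varepsilon^2)$ samples are needed with zero operating cost, for $d\ge2r$ and $\varepsilon\le c_0r$. This is the required lower bound when $K\le1$ or $r<r_0$. Otherwise, combine it with Theorem 5.3. Theorem 4.4 then completes Theorem 1.1. For Theorem 1.2, use Theorem 4.3 with $\mathrm{SB}(D)\le n$, and Theorem 1.1 with $K=r=\lfloor n/2\rfloor$. ∎

## A Proofs for Section 2

We first record a fact about prices. If $p<\theta\le1$, then $g_{\theta,\theta}\ge g_{p,\theta}$ pointwise, strictly at $y=p$. With $T(p)=\Pr[Y\ge p]$, the function
$$p\mapsto\mathbb Eg_{p,\theta}=(p-\theta)T(p)+\beta\int_p^1T$$
is upper semicontinuous on $[\max\{\theta,0\},1]$. Hence $H_F(\theta)$ is attained at some $p\ge\theta$.

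**Proof of Lemma 2.1.** (a) Let $P$ be the least concave majorant on $[0,1]$ of the points $(T(p),\mathbb Eg_{p,0})$. Then $0\le P(q)\le q$, and
$$H_F(\theta)=\sup_q\,(P(q)-\theta q)=\int_0^1(P'(q)-\theta)_+\,dq .$$
Generate $Y$ from a uniform upper quantile $\xi$, and set $S=\max\{P'(\xi),-n\}$. This $S$ satisfies (2.1), and
$$\mathbb Eg_{p,0}\le P(T(p))\le\mathbb E[S\mathbf 1\{Y\ge p\}].$$

Under BIC and interim IR, an agent's interim allocation $x$ is nondecreasing and its utility is at least $\int_0^yx$. Its payment plus $\beta$ times its utility is therefore at most $yx(y)-(1-\beta)\int_0^yx$. This expression is linear in $x$ and equals $g_{p,0}$ when $x=\mathbf 1_{[p,1]}$. Every nondecreasing $x$ with values in $[0,1]$ is a mixture of such indicators and their pointwise limits. So the expectation of the expression is at most $\mathbb E[Sx(Y)]$. Summing over agents gives
$$L_\beta(M;D)\le\mathbb E\Big[\sum_{a\in X}S_a-c(X)\Big]\le W_\beta(D).$$

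(b) Now $P$ is piecewise linear, and its vertices correspond to atoms or to $p=\infty$. Let $y^-$ be the largest atom at most $y$. Define $s(y)$ as the left slope of $P$ at $T(y^-)$, truncated below at $-n$. Then $s$ is nondecreasing and $s(Y)\sim S$.

For $\theta\in(-n,1]$, each of $\{s>\theta\}$ and $\{s\ge\theta\}$ has the form $\{y\ge p\}$ for a vertex maximizing $P(q)-\theta q$. Thus $p$ attains $H_F(\theta)$. Since $p$ is an atom or $\infty$, the strict inequality above forces $p\ge\theta$. With fixed tie-breaking, the winning reports of $a$ form one of these two sets at $\theta=\theta_a$. This gives the threshold property, DSIC and ex-post IR.

At every profile, realized revenue plus $\beta$ times total utility equals
$$V(s(y))+\sum_a\big[g_{p_a,\theta_a}(y_a)-(s_a(y_a)-\theta_a)_+\big]. \tag{A.1}$$
Under $D$, each bracket has conditional mean zero given $y_{-a}$, by (2.1). ∎

## B Proofs for Section 3

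Each $b_x$ is concave, $\frac12$-Lipschitz, and at least $x$. Also $|b_x(q)^2-b_x(q')^2|\le x|q-q'|$. When $|q-q'|\le b_x(q)$, the right side is at most $b_x(q)\min\{b_x(q),b_x(q')\}$. Therefore
$$|q-q'|\le b_x(q)\quad\Longrightarrow\quad \tfrac12b_x(q)\le b_x(q')\le\sqrt2\,b_x(q). \tag{B.1}$$
The Lipschitz bound also shows that $\widetilde F_a$ is a well-defined distribution.

**Proof of Lemma 3.1.** Write $T$ for a true tail probability and $x=\ln(4dm_{\rm tr}/\gamma)/m_{\rm tr}$. The uniform Bernstein bound (Guo et al., 2019, Lemma 5; Chen et al., 2023, Lemma 2.1) states that, with probability at least $1-\gamma/2$, all agents and thresholds satisfy
$$|\widehat T-T|\le\sqrt{2xT(1-T)}+x .$$
The right side is at most $b_{\kappa_0}(T)$. By (B.1), the shaded tail lies between $T-4b_{\kappa_0}(T)$ and $T$. Finally, $4b_{\kappa_0}\le b$, and half-open intervals follow by taking limits. ∎

**Proof of Lemma 3.2.** (a) Admissibility gives $\int_{-n}^1(1-Q_a)=1-\mathbb ES_a\le3$. By (2.3),
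$$\mathcal E_S(q)=\mathbb E\sum_a(V-V_{-a}).$$
Only the agents in a fixed maximizer contribute to the sum, and each contributes at most $V$.

In a matching market, let $N$ be optimal and write $w_e=S_i+S_j-1$ for $e=(i,j)\in N$. Deleting $e$ keeps the matching feasible and does not increase $C$. Hence $V-V_{-a}\le w_e$ for both endpoints $a$ of $e$. The sum is at most $2\sum_{e\in N}w_e=2(V+C(N))\le2(V+K)$.

(b) Generate the scores from independent uniform variables $\xi_a$, so that $\{S_a>z\}=\{\xi_a<Q_a(z)\}$ almost surely. Then (2.3) reads
$$V=V_{-a}+\int_{\theta_a}^1\mathbf 1\{\xi_a<Q_a(z)\}\,dz,$$
where $V_{-a}$ and $\theta_a$ are independent of $\xi_a$. We have $\mathbb Eu'(\xi_a)=0$ and $\mathbb E[u'(\xi_a)\mathbf 1\{\xi_a<q\}]=u(q)$. Consequently,
$$\mathcal E_S(u)=B\,\mathbb E[V\Gamma],\qquad \Gamma:=\frac1B\sum_au'(\xi_a).$$
Since $0\le V\le n$, we have $V\Gamma\le tV+ne^{\Gamma-t}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^\Gamma\le\exp(d\|u'\|_2^2/B^2)$. ∎

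**Proof of Lemma 3.3.** Write $W=\mathbb EV(S)$. Under (G), put
$$l=\ln(3d/\tau),\qquad \omega=\frac\tau{8d},\qquad B=\frac\sigma{4l},\qquad u(q)=\sqrt{\kappa q(1-q)+\omega^2}-\omega .$$
Then $\kappa\le\omega$, so $b\le u+\omega$. Moreover, $|u'|\le\kappa/(2\omega)\le B$, and
$$\|u'\|_2^2\le\frac\kappa4\int_0^1\frac{dq}{q(1-q)+\omega}\le\kappa\ln\Big(1+\frac1{4\omega}\Big)\le\kappa l .$$
Since $d\kappa\le B^2$, Lemma 3.2(b) with $t=2l$ gives $\mathcal E_S(u)\le\sigma W/2+\tau/3$. Part (a) gives
$$\mathcal E_S(\omega)\le\omega(nW+3d)\le\sigma W/8+3\tau/8.$$
Adding the two bounds proves the claim.

Under (M), the AM–GM inequality gives
$$b(q)\le\tfrac\sigma4q+\tfrac\kappa\sigma(1-q)+\kappa\le\tfrac\sigma2q+\tfrac{2\kappa}\sigma(1-q).$$
By Lemma 3.2(a), $\mathcal E_S(b)\le\sigma(W+K)+6d\kappa/\sigma\le\sigma W+\tau$. ∎

**Proof of Lemma 3.4.** *Deployment.* Let $s_a$ be the score maps of $\widetilde D$, and put $\widehat S_a=s_a(Y_a)$ with $Y_a\sim F_a$. Let $\widehat Q_a$ and $\widetilde Q_a$ be the tails of $s_a$ under $F_a$ and $\widetilde F_a$. By (3.1),
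$$\widehat Q_a-b(\widehat Q_a)\le\widetilde Q_a\le\widehat Q_a .$$
Thus $\widehat S$ is admissible, and $\widehat W:=\mathbb EV(\widehat S)\ge\widetilde W_\beta$.

Given $y_{-a}$, the function $g_{p_a,\theta_a}$ is nondecreasing. Its mean under $F_a$ is therefore at least its mean under $\widetilde F_a$, which is $\int_{\theta_a}^1\widetilde Q_a$. Taking expectations in (A.1) under $D$ yields
$$L_\beta(M_\beta;D)\ge\widehat W-\mathcal E_{\widehat S}(b)\ge(1-\sigma)\widehat W-\tau .$$
This proves (3.2).

*Contraction.* Let $\psi(q)=[q-b(q)]_+$, which is convex and nondecreasing. Fix a marginal $F$ with true score tail $Q$. We claim that
$$H_{\widetilde F}(\theta)\ge\int_\theta^1\psi(Q(z))\,dz\qquad(-n\le\theta\le1). \tag{B.2}$$
Choose $p\ge\theta$ attaining $H_F(\theta)$. Write $g=g_{p,\theta}$ and $G(z)=\Pr_F[g>z]$. By (3.1),
$$H_{\widetilde F}(\theta)\ge\mathbb E_{\widetilde F}\,g\ge\int_0^{1-\theta}\psi(G).$$
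For $z>0$, the set $\{g\ge z\}$ equals $\{y\ge p'\}$ for some $p'\ge p$, and $(g-z)_+\le g_{p',\theta+z}$. Hence
$$\int_z^{1-\theta}G\le H_F(\theta+z)=\int_z^{1-\theta}Q(\theta+x)\,dx,$$
with equality at $z=0$.

The majorization inequality (Hardy et al., 1929) concerns two nonincreasing functions on an interval with equal integrals. It states that if the first has smaller integrals over all terminal subintervals, then its composition with any convex function has the larger integral. Applying it to $G$, $Q(\theta+\cdot)$ and $\psi$ proves (B.2).

For $t\in[0,1]$, let $S^t$ have independent coordinates in $[-n,1]$ with tails $Q_a^t=(1-t)Q_a+t\psi(Q_a)$. Put $\varphi(t)=\mathbb EV(S^t)$. Replacing one coordinate at a time, (2.3) and (B.2) give $\widetilde W_\beta\ge\varphi(1)$.

By (2.1), $\int_{-n}^1(1-Q_a)\le1$. Cauchy–Schwarz then gives
$$\int_{-n}^1(1-Q_a^t)\le1+\sqrt{\kappa(n+1)}+\kappa(n+1)\le3,$$
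so each $S^t$ is admissible. The function $\varphi$ is a nonincreasing polynomial. By (2.3), (B.1) and Lemma 3.3,
$$-\varphi'(t)=\sum_a\mathbb E_{S^t}\int_{\theta_a}^1\big(Q_a-\psi(Q_a)\big)\le2\,\mathcal E_{S^t}(b)\le2\sigma\varphi(0)+2\tau .$$
Integrating, with $\varphi(0)=W_\beta(D)$, proves (3.3). ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** Work under $\widetilde D$. Fix an agent and the other reports, giving a threshold $\theta$ and a price $p$. If $p=\infty$, the agent's utility is zero. Otherwise write $T(x)=\Pr[Y\ge x]$ and $h=H(\theta)$. For $x\ge p$ with $T(x)>0$,
$$\mathbb E[g_{x,\theta}\mid Y\ge x]\ge(1-\beta)(x-p)+\mathbb E[g_{p,\theta}\mid Y\ge p]\ge\tfrac12(x-p)+h .$$
Subtracting $h$ and multiplying by $T(x)$ gives $\frac12(x-p)T(x)\le H(\theta+h)$.

Let $\chi=(S-\theta)_+$, so that $\mathbb E\chi=h$, and let $\chi'$ be an independent copy. By Jensen's inequality,
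$$H(\theta+h)=\mathbb E(\chi-\mathbb E\chi)_+\le\mathbb E(\chi-\chi')_+=\int_\theta^1Q(1-Q).$$
The agent's expected utility is $\int_p^1T$. Use $T\le1$ on $[p,p+e^{-\ell}]$ and the bound above on the rest. Summing over agents gives
$$U_{\widetilde D}(M_\beta)\le2\ell\,\mathcal E_S\big(q(1-q)\big)+de^{-\ell}.$$

Lemma 3.2(a) bounds this exposure by $n\widetilde W_\beta$, and by $2(\widetilde W_\beta+K)$ in a matching market. Part (b), with $B=\sqrt d$ and $t=\ell$, bounds it by $\sqrt d(\ell\widetilde W_\beta+2ne^{-\ell})$. The choice of $\ell$ ensures $(4\ell d^{3/2}+d)e^{-\ell}\le\varepsilon/16$. ∎

**Proof of Lemma 4.2.** Write $\mathrm{SB}=\mathrm{SB}(D)$. On the good event, (3.2) gives $R_\beta\le\mathrm{Rev}_D(M_\beta)$ and $G_\beta\le\mathrm{GFT}_D(M_\beta)$. The output is therefore WBB with nonnegative GFT. This settles the case $\mathrm{SB}\le\varepsilon$.

Suppose $\mathrm{SB}>\varepsilon$, so that $\sigma\le1/12$. Put $\bar\tau=\varepsilon/(40\Lambda)$ and $\beta_0=1/(2\Lambda)$. By (3.3) and Lemma 2.1(a),
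$$\widetilde W_\beta\ge(1-2\sigma)\beta\,\mathrm{SB}-2\bar\tau\qquad\text{for all }\beta .$$
In particular, $\widetilde W_{\beta_0}\ge\mathrm{SB}/(4\Lambda)$. Condition 1 then yields $U_{\widetilde D}(M_{\beta_0})\le\Lambda\widetilde W_{\beta_0}$. For $\beta\le\beta_0$, it follows that
$$\widetilde W_\beta\ge L_\beta(M_{\beta_0};\widetilde D)\ge\big(\tfrac12+\beta\Lambda\big)\widetilde W_{\beta_0}\ge(1-2\sigma)\Big(\frac1{4\Lambda}+\frac\beta2\Big)\mathrm{SB}-2\bar\tau .$$
Writing $\bar\beta=\max\{\beta,1/(4\Lambda)\}$, we conclude that $\widetilde W_\beta\ge(1-2\sigma)\bar\beta\,\mathrm{SB}-2\bar\tau$ for every $\beta\in[0,1]$.

Fix $\beta$ and round it down to $\beta'\in\mathcal B$. Since $(\beta-\beta')\mathrm{SB}\le\bar\tau$,
$$\underline L_{\beta'}\ge(1-3\sigma)\bar\beta\,\mathrm{SB}-4\bar\tau\ge\bar\beta(\mathrm{SB}-\varepsilon/4)-4\bar\tau .$$
The definitions of the labels give
$$\beta G_{\beta'}+(1-\beta)R_{\beta'}=\underline L_{\beta'}+(\beta-\beta')\widehat U_{\beta'}-(\beta+\beta')\frac\varepsilon8\ge\underline L_{\beta'}-\frac{\beta\varepsilon}4. \tag{C.1}$$
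Because $\bar\beta\varepsilon/2\ge4\bar\tau$, the right side is at least $\beta(\mathrm{SB}-\varepsilon)$.

Suppose the convex hull of the labels missed the quadrant $\{G\ge\mathrm{SB}-\varepsilon,\ R\ge0\}$. A line with normal $(\beta,1-\beta)$, for some $\beta\in[0,1]$, would then strictly separate the two sets. The last inequality rules this out, so the algorithm succeeds. ∎

**Proof of Theorem 4.3.** Validation uses $\widetilde O(n^2/\varepsilon^2)$ samples. We may assume $\mathrm{SB}>\varepsilon$. Lemma 4.1 gives condition 1 of Lemma 4.2 with $\Lambda=\Lambda_{\max}$. Take
$$\sigma=\frac\varepsilon{12\,\mathrm{SB}},\qquad \tau=\min\Big\{\sigma,\frac\varepsilon{40\Lambda}\Big\}.$$
Condition (G) holds once $m_{\rm tr}$ reaches $\widetilde O(d/(\sigma\tau))=\widetilde O(d\,\mathrm{SB}(\mathrm{SB}+\rho)/\varepsilon^2)$. It also implies $\kappa(n+1)\le1$. ∎

**Proof of Theorem 4.4.** Note that $n^2=4r^2\le2dr$. If $\mathrm{SB}\le64\ell K$, apply Theorem 4.3. Otherwise, we may assume $\mathrm{SB}>\varepsilon$, and the second bound of Lemma 4.1 gives condition 1 with $\Lambda=8\ell$.

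Take $\tau=\varepsilon/(40\Lambda)$ and $\sigma=\tau/(2r)$. Since $K\le r$ and $\mathrm{SB}\le r$, condition (M) and condition 2 hold once $d\kappa\le\sigma\tau/12$. Ensuring this and $\kappa(n+1)\le1$ takes $\widetilde O(dr/\varepsilon^2+d)$ samples. The last term is absorbed because $\varepsilon^2\le r+K^2$. ∎

**Proof of Theorem 4.5.** Take $\tau=\varepsilon/12$ and $\sigma=\tau/(2r)$. With $\widetilde O(dr/\varepsilon^2)$ samples, both (M) and $\kappa(n+1)\le1$ hold. Since $W_\beta(D)\le r$, Lemma 3.4 gives, on the good event,
$$L_\beta(M_\beta;D)\ge\underline L_\beta\ge W_\beta(D)-3\varepsilon/8\qquad(\beta\in\mathcal B).$$
At $\beta=0$, this and Lemma 2.1(a) prove the revenue claim.

For any $\beta\in[0,1]$, Lemma 2.1(a) and (C.1) give
$$\beta G_{\beta'}+(1-\beta)R_{\beta'}\ge\beta\,\mathrm{SB}-\big(\tfrac1{40}+\tfrac38+\tfrac14\big)\varepsilon\ge\beta\,\mathrm{SB}-\varepsilon.$$
The same separation argument now applies to the quadrant $\{G\ge\mathrm{SB}-\varepsilon,\ R\ge-\varepsilon\}$. ∎

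## D Proofs for Section 5

**Proof of Lemma 5.1.** For $\nu=k$, take $\mathcal I=\{[k]\}$ and $z=k/2$.

Otherwise, let
$$P_i(j)=\binom ij\binom{\nu-i}{k-j}\Big/\binom\nu k$$
be the probability that a uniform $k$-set meets a fixed $i$-set in $j$ points. If $i$ and $i+1$ are within $\nu/100$ of $\nu/2$, then
$$\frac{P_{i+1}(j)}{P_i(j)}=\frac{1-(k-j)/(\nu-i)}{1-j/(i+1)}\in\big[e^{-3k/\nu},e^{3k/\nu}\big].$$
In this range, $P_i$ and $P_{\nu/2}$ thus agree within a factor $e^\Delta$, where $\Delta=3k|i-\nu/2|/\nu$.

For $j\ge2k/3$,
$$\frac{P_{\nu/2}(j+1)}{P_{\nu/2}(j)}=\frac{k-j}{j+1}\cdot\frac{\nu/2-j}{\nu/2-k+j+1}\le\frac12 .$$
So the tail $\bar P(j)=\sum_{j'\ge j}P_{\nu/2}(j')$ at least halves with each step in that range.

Set $z=\lceil3k/4\rceil$, and let $\mathcal I$ consist of $\lceil1/\bar P(z)\rceil$ independent uniform $k$-sets. Condition on a set $T$ whose size $i$ is within $\nu/100$ of $\nu/2$. For integers $x\ge0$, a union bound gives
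$$\Pr[Z\ge z+x]\le2e^\Delta2^{-x}.$$
For integers $0\le x\le k/12$, independence gives
$$\Pr[Z<z-x]\le\exp(-e^{-\Delta}2^x)\le e^\Delta2^{-x}.$$
Hence $\Pr[|Z-z|>x]\le\min\{1,3e^\Delta2^{-\lfloor x/12\rfloor}\}$ for $0\le x\le k$. Summing over $x$ yields $\mathbb E[|Z-z|\mid T]=O(1+\Delta)$.

The excluded sets $T$ have probability $e^{-\Omega(\nu)}$ and contribute $O(1)$. Also $\mathbb E\Delta\le3k/(2\sqrt\nu)$. The overall expectation is therefore $O(1+k/\sqrt\nu)=O(k/\sqrt\nu)$, and some fixed family does at least as well. ∎

**Proof of Lemma 5.2.** *Parameters.* For large $r$ we have $K_0\le k\le\nu$ and $\beta\le1/2$, so $\eta\le1$ and $v_L\in[\frac13,\frac12]$. Both $w$ and $w^2$ are at most $K_0$. Hence $\mu\le2c_1K_0$ and $4tp=2\mu/k\le1/2$. For small $c_0$ we have $\delta\mu=288\beta\varepsilon\le c_1w/2$, and so $\delta\le1/2$.

The market has $2\nu+k(2t+1)\le d$ agents and at most $2k\le r$ trades. Moreover,
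$$0<K_0/2-2C_2w\le f\le K_0+\mu\le K .$$

*Virtual surplus.* For a buyer with support $y^1<y^2<\cdots$, give type $y^i$ the weight
$$y^i-(1-\beta)(y^{i+1}-y^i)\frac{\Pr[Y>y^i]}{\Pr[Y=y^i]},$$
and give the top type its value. A small buyer has weight $\eta$ when high and $0$ when low. A rare buyer with sign $s$ has weight $1$ at value $1$, weight $s\delta v_L$ at value $v_L$, and negative weight at value zero.

Let $\mathrm{val}(N)$ be the total weight of the buyers in $N$, minus $f$ if $N\ne\emptyset$. Under BIC, a buyer's interim utility rises by at least $(y^{i+1}-y^i)x(y^i)$ between consecutive types, where $x$ is its interim allocation. Together with interim IR, this gives
$$L_\beta(M;D_\zeta)\le\mathbb E\,\mathrm{val}(N_M), \tag{D.1}$$
where $N_M$ is the matching selected by $M$. Equality holds for a deterministic monotone rule that pays sellers zero and charges each winning buyer its lowest winning support value.

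The largest value of $\mathrm{val}$ at a profile is
$$V^*=(\eta Z+J+\delta v_LJ_+-f)_+ ,$$
where $J_+$ counts the stars with no buyer of value $1$ but some buyer of weight $\delta v_L$. Write $W^*=\mathbb EV^*$ and $\Xi=\eta Z+J'-f$.

Considering $w\le1$ and $w\ge1$ separately gives
$$\mathbb E|J'-\mathbb EJ'|\le\min\{2\mu,\sqrt\mu\}\le w,\qquad \mathbb E[J-J']\le\min\{1,\mu\}\le w .$$
By Lemma 5.1, $\mathbb E|\Xi-2C_2w|\le C_2w$. Using Markov's inequality and $\delta\,\mathbb EJ_+\le\delta\mu\le w$, we obtain
$$\Pr[\Xi>0]\ge\tfrac12,\qquad w\le W^*\le5C_2w . \tag{D.2}$$

*A maximizer with zero revenue.* We define two mechanisms $M^+$ and $M^-$ that attain $V^*$ at every support profile. Both open the market exactly when $V^*>0$. In each star they serve the first buyer of largest positive weight, if there is one. Both choose the first $I\in\mathcal I$ maximizing $|I\cap T|$. Then $M^+$ serves all of $I$, while $M^-$ serves only $I\cap T$.

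Both rules are monotone. In particular, raising a member of $I$ from low to high keeps $I$ the first maximizer and keeps the market open. To extend the rules to all reports, round types down to their supports, and make no trade if some type is below its support. With the payments described after (D.1),
$$\mathrm{Rev}(M^\pm)=W^*-\beta U(M^\pm).$$

Under $M^-$, only rare buyers of value $1$ earn utility. Hence $\beta U(M^-)\le\beta\mu\le w\le W^*$.

Under $M^+$, a small buyer earns $\eta(1-v_L)$ when it is high and would also be served when low. Its two types are equally likely, so this event has the same probability as being low and served. Lemma 5.1 gives $\Pr[Z>0.9k]\le10C_1/\sqrt\nu\le1/4$. Together with (D.2),
$$U(M^+)\ge\frac\eta2\,\mathbb E\big[(k-Z)\mathbf 1\{\Xi>0\}\big]\ge\frac\eta2\cdot\frac k{10}\cdot\frac14=\frac{K_0}{80}.$$
Thus $\beta U(M^+)\ge5C_2w\ge W^*$.

Some mixture of $M^+$ and $M^-$ therefore has zero revenue and Lagrangian value $W^*$. This shows $\beta\,\mathrm{SB}(D_\zeta)\ge W^*$. By (D.1), every BIC, interim-IR, WBB mechanism satisfies
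$$\beta\big(\mathrm{SB}(D_\zeta)-\mathrm{GFT}_{D_\zeta}(M)\big)\ge\mathbb E\big[V^*-\mathrm{val}(N_M)\big]. \tag{D.3}$$

*Adding the mistakes.* The integrand in (D.3) is always nonnegative. Suppose $\eta Z+J>f$. For every matching, including the empty one, $\mathrm{val}$ is at most $\eta Z+J-f$ plus the weight it serves in stars with no buyer of value $1$. So $V^*-\mathrm{val}(N_M)$ is at least the sum of the weight shortfalls in those stars.

A wrong decision on $A_j$ creates a shortfall of at least $\delta v_L$ in its star. The events $A_j$ belonging to one star are disjoint. By independence and (D.2),
$$\Pr[A_j]\ge p(1-4tp)\Pr[\Xi>0]\ge p/4.$$
The right side of (D.3) is therefore at least
$$\frac{\delta p}{12}\sum_je_j=\frac{12\beta\varepsilon}{kt}\sum_je_j .$$
Dividing by $\beta$ completes the proof. ∎

**Proof of Theorem 5.3.** We use Assouad's method (see Tsybakov, 2009). Draw $\zeta$ uniformly and let $\bar e=\frac1{kt}\sum_je_j(\widehat M,\zeta)$. By Lemma 5.2, success implies $\bar e\le1/12$. A learner that succeeds with probability $2/3$ on every $D_\zeta$ thus has $\mathbb E\bar e\le5/12$.

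The event $A_j$ fixes all values in the star of pair $j$. Conditional on $A_j$, the law of a fresh profile therefore does not depend on $\zeta_j$. Given the other signs, the mechanism's decision on this profile is a randomized test for $\zeta_j$ based only on the samples.

Flipping $\zeta_j$ changes two marginals. For each, the KL divergence is at most the $\chi^2$ divergence, which is at most
$$\frac{(2p\delta)^2}{p/2}+\frac{(2p\delta)^2}{1/2}\le9p\delta^2 .$$
By Pinsker's inequality, the two sample laws are within total variation $3\sqrt{mp\delta^2}$. Hence $\mathbb E\bar e\ge\frac12\big(1-3\sqrt{mp\delta^2}\big)$. Since $kt\ge d/12$, comparing the two bounds on $\mathbb E\bar e$ gives
$$m\ge\frac1{324\,p\delta^2}=\Omega\Big(\frac{kt\mu}{\beta^2\varepsilon^2}\Big)=\Omega\Big(\frac{d\,(K\sqrt\nu+K^2)}{\varepsilon^2}\Big).$$

For the first claim, let $\nu$ be the largest even integer at most $\min\{k^2,d/4\}$. It is at least $8k$, and $\sqrt\nu=\Theta(\min\{r,\sqrt d\})$. For the second claim, take $\nu=k$. The graph is then a star forest with every matching feasible. ∎
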